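# Exactness of the Powell/Hestenes/Rockafellar Penalty Function at Degenerate Minimizers

Claude

*Autonomous unpublished manuscript*

Under second order sufficient conditions, a constrained minimizer is an unconstrained local minimizer of the augmented Lagrangian for finite penalty parameters. This paper replaces those conditions by ones which are also necessary. For $C^2$ functions and a given Lagrange multiplier, exactness is equivalent to a bound on the gradient of the Lagrangian at nearly stationary points of the infeasibility. No constraint qualification is needed. The test can be confined to feasible points, for every objective, precisely when an error bound holds, and the threshold for the penalty parameters is then determined.

For $C^4$ functions, conditions on derivatives at the solution alone are necessary and sufficient for quartic growth of the penalty function, without constraint qualifications or strict complementarity. They also give the threshold and a second order expansion of the dual function. Finally, for $C^{p+2}$ functions with independent active gradients and growth of order $2p+2$, a polynomial multiplier of degree $p$ always gives exactness, and no lower degree suffices in general.

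## 1. Introduction

Fletcher (1975), following Powell (1969), Hestenes (1969) and Rockafellar (1974), treats the problem

$$\text{minimize } F(x),\quad x\in R^n,\qquad\text{subject to } c_i(x)=0\ \ (i\in E),\quad c_i(x)\ge0\ \ (i\in I) \tag{1.1}$$

by means of the function

$$\Psi(x,\lambda,S)=F(x)+\sum_i\left(-\lambda_iu_i+\tfrac12\sigma_iu_i^2\right),\qquad u_i=\begin{cases}c_i(x)& i\in E\\ \min(c_i(x),\lambda_i/\sigma_i)& i\in I,\end{cases} \tag{1.2}$$

where $S=\mathrm{diag}(\sigma_i)>0$. For $i\in I$ the chosen $u_i$ minimizes its term over $u_i\le c_i(x)$. Hence $\Psi$ is concave in $\lambda$, non-decreasing in $S$, and at most $F$ at feasible points.

Let $x^*$ be a feasible point with Kuhn–Tucker multiplier $\lambda^*$. Call $\Psi$ *exact* if $x^*$ is a local minimizer of $\Psi(\cdot,\lambda^*,S)$ for some $S$. Fletcher's Theorems 1 and 2, on which his duality results rest, prove exactness under independence of the active gradients and a strong second order condition. He advises against trying to strengthen them, in view of an example of Hestenes,

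$$F=x_1^4+x_1x_2,\qquad c=x_2=0, \tag{1.3}$$

for which exactness fails.

It is now known that the ordinary second order sufficient condition is enough, with no constraint qualification, and that it is equivalent to quadratic growth of $\Psi$ (Rockafellar, 1993; Fernández & Solodov, 2012). Hang & Sarabi (2023) treat composite problems. Rockafellar (2023) gives a different sufficient condition, variational sufficiency, which amounts to local convexity of $\Psi$ in $x$ for all $\lambda$ near $\lambda^*$. Neither condition is necessary for exactness (see Section 5).

The characterizations known to me are indirect. They involve the optimal values of perturbed problems (Rockafellar, 1974; Shapiro & Sun, 2004) or the exactness of another penalty function (Dolgopolik, 2018). The localization principle of Dolgopolik (2018, 2025) derives global exactness from local exactness, but takes the latter as a hypothesis.

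For singular reduced Hessians the closest work is that of Anstreicher & Wright (2000), who determine when the augmented Hessian can be made positive semi-definite. That is necessary for exactness but not sufficient. Higher order conditions for the constrained problem itself are studied by Dedieu (1995) and Penot (2017), and Cartis, Gould & Toint (2017) describe difficulties which penalty functions meet at order four. Ding (2026) studies quartic growth of an augmented Lagrangian for factorized semidefinite programs.

Section 2 characterizes exactness at a minimizer of arbitrary degeneracy, which need not be isolated. Section 3 gives a test which, like Fletcher's, uses only derivatives at $x^*$, and extends his formula for the curvature of the dual function. Section 4 deals with problems such as (1.3) by letting the multiplier depend on $x$. Examples follow in Section 5.

The functions are at least $C^2$, norms are Euclidean, and $K$ denotes a positive constant which may change from line to line. Coordinates are chosen so that $x^*=0$ and $F(0)=0$. Put

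$$L=F-\lambda^{*T}c,\qquad H=\nabla^2L(0),\qquad a_i=\nabla c_i(0),$$

so that $L(0)=0$ and $\nabla L(0)=0$. The active constraints are divided into

$$A=E\cup\{i\in I:\lambda_i^*>0\},\qquad Z=\{i\in I:\lambda_i^*=c_i(0)=0\}.$$

Write $[s]_i=s$ for $i\in A$, and $[s]_i=\min(s,0)$ for $i\in Z$, with $[+\infty]_i=0$ in the latter case. Sums involving these brackets run over $A\cup Z$. Let $r(x)$ have components $r_i(x)=[c_i(x)]_i$, and let $P=\frac12\|r\|^2$. For each $S$, and all $x$ near $0$,

$$\Psi(x,\lambda^*,S)=L(x)+\tfrac12\sum\sigma_ir_i(x)^2. \tag{1.4}$$

Let $X_0=\{x:r(x)=0\}$. Points of $X_0$ near $0$ are feasible, and $L=F$ at such points. The critical cone is $C=\{v:[a_i^Tv]_i=0,\ i\in A\cup Z\}$, and the second order sufficient condition is that $v^THv>0$ on $C\setminus\{0\}$.

The lemma of Hoffman (1952) will be used in the following form. For each matrix $B$ there is a $\kappa$ such that, whenever the system $Bg\le b$ is consistent, every $x$ lies within $\kappa\|\max(Bx-b,0)\|$ of a solution.

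## 2. Optimality Results for a Fixed Multiplier

In this section it is shown that exactness depends on the size of $\nabla L$ relative to $L$. The comparison need only be made where the infeasibility cannot be reduced quickly, that is on the set

$$W_\delta=\{x:\|\nabla P(x)\|\le\delta\|r(x)\|\},$$

which contains $X_0$. The proof combines a classical inequality for non-negative functions (see Glaeser, 1963) with the device of Ekeland (1974).

THEOREM 1. *Fix any $\delta>0$. Then $\Psi$ is exact if and only if there are $\varepsilon,K_0>0$ such that*

$$L(x)+K_0\|r(x)\|^2\ge\varepsilon\|\nabla L(x)\|^2\qquad\text{for all }x\in W_\delta\text{ near }0. \tag{2.1}$$

*In that case $0$ is a strict local minimizer of $\Psi(\cdot,\lambda^*,S)$ for large $S$ if and only if it is a strict local solution of* (1.1).

*Proof.* If $\Psi$ is exact, then $G=L+\sigma P\ge0$ near $0$ for some $\sigma$. The gradient of $G$ vanishes at $0$ and has a Lipschitz constant $M$ nearby. So for small $x$,

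$$0\le G(x-\nabla G(x)/M)\le G(x)-\|\nabla G(x)\|^2/(2M).$$

On $W_\delta$ it follows that

$$\|\nabla L\|^2\le2\|\nabla G\|^2+2\sigma^2\|\nabla P\|^2\le4ML+(2M\sigma+2\sigma^2\delta^2)\|r\|^2,$$

which is (2.1).

Conversely assume (2.1). Given a small $x$, let $y$ minimize $\|r(y)\|+\delta\|y-x\|$ on the closed ball with centre $x$ and radius $\|r(x)\|/\delta$. Comparison with $y=x$ gives

$$\|r(y)\|+\delta\|y-x\|\le\|r(x)\|.$$

In particular $y\to0$ as $x\to0$. If $r(y)\ne0$, then $y$ is interior to the ball and $\|r(y')\|\ge\|r(y)\|-\delta\|y'-y\|$ for $y'$ near $y$. The gradient $\nabla P/\|r\|$ of $\|r\|$ at $y$ therefore has norm at most $\delta$. Thus $y\in W_\delta$, whether or not $r(y)=0$.

If $M'$ is a Lipschitz constant for $\nabla L$, then

$$\begin{aligned}L(x)&\ge L(y)-\|\nabla L(y)\|\,\|x-y\|-\tfrac12M'\|x-y\|^2\\&\ge L(y)-\varepsilon\|\nabla L(y)\|^2-\left(\tfrac1{4\varepsilon}+\tfrac12M'\right)\|x-y\|^2.\end{aligned} \tag{2.2}$$

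By (2.1) the right hand side is at least $-K\|r(x)\|^2$, so (1.4) gives exactness.

If every $\sigma_i>2K$, then near $0$ the function $\Psi$ is positive off $X_0$ and equals $F$ on $X_0$. Together with $\Psi\le F$ at feasible points, this proves the last assertion. □

Usually infeasible points can be omitted from the test altogether. The next result says exactly when.

THEOREM 2. *For fixed constraints and fixed $\lambda^*$ the following are equivalent.*

(a) *There is a $\kappa$ such that*

$$\mathrm{dist}(x,X_0)\le\kappa\|r(x)\|\qquad\text{for all }x\text{ near }0. \tag{2.3}$$

(b) *For every $C^2$ objective with $F(0)=0$ and multiplier $\lambda^*$ at $0$, $\Psi$ is exact if and only if, for some $\varepsilon>0$,*

$$F(x)\ge\varepsilon\|\nabla L(x)\|^2\qquad\text{for all }x\in X_0\text{ near }0. \tag{2.4}$$

*Proof.* Condition (2.4) is always necessary, by Theorem 1. If (a) and (2.4) hold, use (2.2) with $y$ a nearest point of $X_0$ to $x$. This gives $L(x)\ge-K\|r(x)\|^2$, so (a) implies (b).

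If (a) fails, there are points $x_k\to0$ with $d_k=\mathrm{dist}(x_k,X_0)>0$, $\|r(x_k)\|/d_k\to0$ and $\|x_{k+1}\|\le\|x_k\|/4$. Let $\beta$ be smooth and supported in the ball of radius $\frac12$, with $\beta(0)=1$. Define

$$L(x)=-\sum_k\|r(x_k)\|\,d_k\,\beta\big((x-x_k)/d_k\big),\qquad F=L+\lambda^{*T}c.$$

Since $d_k\le\|x_k\|$, the supports of the terms are disjoint, and they miss $X_0$. The $C^2$ norms of the terms tend to zero, so the series converges in $C^2$. Both $L$ and $\nabla L$ vanish on $X_0$, so (2.4) holds. But for any $\sigma$,

$$L(x_k)+\sigma P(x_k)=\|r(x_k)\|\left(\tfrac12\sigma\|r(x_k)\|-d_k\right)<0$$

for large $k$. Thus (b) fails. □

The bound (2.3) holds if the active constraints are linear, by Hoffman's lemma. It also holds if their gradients are independent, by the inverse function theorem. *In Fletcher's setting, therefore,* (2.4) *is necessary and sufficient for exactness.* In (1.3) it would require $x_1^4\ge\varepsilon x_1^2$, which explains the failure.

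It remains to find how large $S$ must be. Let $\Gamma$ be the set of limits

$$\gamma=\lim\nabla L(y_k)/t_k\in R^n,\qquad b_i=\lim c_i(y_k)/t_k\in[0,\infty]\quad(i\in A\cup Z),$$

taken over sequences with $y_k\in X_0$, $y_k\to0$, $0<t_k\to0$ and $2F(y_k)\le t_k^2$. The notation $S'>S$ means that $\sigma_i'>\sigma_i$ for all $i$.

THEOREM 3. *Assume* (2.3) *and* (2.4). *If $0$ is a local minimizer of $\Psi(\cdot,\lambda^*,S)$, then*

$$1+2\gamma^Tv+v^THv+\sum\sigma_i[b_i+a_i^Tv]_i^2\ge0\qquad\text{for all }(\gamma,b)\in\Gamma,\ v\in R^n. \tag{2.5}$$

*If* (2.5) *holds, then $0$ is a local minimizer of $\Psi(\cdot,\lambda^*,S')$ for every $S'>S$.*

*Proof.* By Taylor's theorem, the upper limit of $2\Psi(y_k+t_kv,\lambda^*,S)/t_k^2$ is at most the left hand side of (2.5). This proves the first part.

For the second, suppose that $x_k\to0$ and $\Psi(x_k,\lambda^*,S')<0$. By (2.4), $x_k\notin X_0$ for large $k$. Let $y_k$ be a nearest point of $X_0$, and put

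$$t_k=\max\left(\|x_k-y_k\|,\ (2F(y_k))^{1/2}\right).$$

Then $\nabla L(y_k)/t_k$ is bounded, by (2.4). On a subsequence the limits $\gamma$ and $b$ exist, and so do

$$v=\lim(x_k-y_k)/t_k,\qquad\varphi=\lim2F(y_k)/t_k^2,$$

with $\max(\|v\|^2,\varphi)=1$. Put $\rho_i=[b_i+a_i^Tv]_i=\lim r_i(x_k)/t_k$. Taylor's theorem gives

$$\varphi+2\gamma^Tv+v^THv+\sum\sigma_i'\rho_i^2\le0. \tag{2.6}$$

For $s>\varphi^{1/2}$, replacing $t_k$ by $st_k$ shows that $(\gamma/s,b/s)\in\Gamma$. Apply (2.5) to this pair and to $v/s$, multiply by $s^2$, and let $s^2\to\varphi$. The result is

$$\varphi+2\gamma^Tv+v^THv+\sum\sigma_i\rho_i^2\ge0.$$

Hence $\rho=0$. Then $v=0$ by (2.3), and $\varphi\le0$ by (2.6), which is a contradiction. □

When $Z$ is empty, (2.5) is the matrix inequality

$$H+\sum_{i\in A}\sigma_ia_ia_i^T\succeq\gamma\gamma^T\qquad\text{for all }(\gamma,b)\in\Gamma. \tag{2.7}$$

The left hand side is the Hessian of $\Psi$, which Fletcher makes positive definite. The right hand side is the correction needed at a degenerate minimizer.

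## 3. Conditions at the Solution, and the Dual Function

In this section the functions are $C^4$, and neither (2.3) nor strict complementarity is assumed. Write

$$L(x)=\tfrac12x^THx+T(x)+U(x)+o(\|x\|^4),\qquad c_i(x)=a_i^Tx+q_i(x)+O(\|x\|^3)\quad(i\in A\cup Z),$$

where $q_i$, $T$ and $U$ are forms of degree two, three and four. The degenerate directions are

$$D=\{v\in C:v^THv=0\},\qquad D_0=\{v\in D:T(v)=0\}.$$

For $v\in D_0$ and $w\in R^n$ define

$$e(v,w)=\tfrac12w^THw+w^T\nabla T(v)+U(v),\qquad z_i(v,w)=\begin{cases}a_i^Tw+q_i(v)&\text{if }a_i^Tv=0\\+\infty&\text{if }a_i^Tv>0.\end{cases}$$

If $Hv=0$, then along the parabola $x=tv+t^2w$, as $t\downarrow0$,

$$L(x)/t^4\to e(v,w),\qquad c_i(x)/t^2\to z_i(v,w). \tag{3.1}$$

Such arcs are familiar from second order theory (Ben-Tal & Zowe, 1982). The conditions to be used are these.

(i) $v^THv\ge0$ on $C$, and $Hv=0$ on $D$.

(ii) $T(v)\ge0$ on $D$.

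(iii) $e(v,w)>0$ whenever $0\ne v\in D_0$ and $[z_i(v,w)]_i=0$ for all $i\in A\cup Z$.

Condition (i) says that $H$ is copositive-plus on $C$, in the terminology of Cottle & Dantzig (1968). It makes $D=C\cap\ker H$ a polyhedral cone. Under the second order sufficient condition $D=\{0\}$, and all three conditions hold automatically.

The first lemma is a version for cones of the result of Anstreicher & Wright (2000). Let $\ell(x)=(\sum[a_i^Tx]_i^2)^{1/2}$.

LEMMA 1. *Under* (i) *there are $\alpha,K>0$ such that $\frac12x^THx+K\ell(x)^2\ge\alpha\,\mathrm{dist}(x,D)^2$ for all $x$.*

*Proof.* The orthogonal projection of $C$ onto the range of $H$ is a polyhedral cone, and so is closed. By (i) the form of $H$ is positive at its non-zero points. Hence $v^THv\ge4\alpha_1\|Hv\|^2$ on $C$, for some $\alpha_1>0$.

Given $x$, Hoffman's lemma supplies $v\in C$ with $\|x-v\|\le K\ell(x)$. Expanding about $v$ gives

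$$\tfrac12x^THx\ge\alpha_1\|Hv\|^2-K\ell(x)^2.$$

Hoffman's lemma for $D$ gives $\mathrm{dist}(x,D)\le K(\ell(x)+\|Hx\|)\le K(\ell(x)+\|Hv\|)$. The two inequalities yield the result. □

The main step is to show that, up to order four, no sequence does better than some parabola. This is not obvious with inequality constraints, since a sequence may approach a face of $D$ at any rate between $t$ and $t^2$.

LEMMA 2. *Assume* (i) *and* (ii), *and let $\omega$ be a real number. Suppose that $0<t_k\to0$ and*

$$\|x_k\|=O(t_k),\qquad\|r(x_k)\|=O(t_k^2),\qquad L(x_k)\le Kt_k^4.$$

*Then on a subsequence the limits*

$$v=\lim x_k/t_k\in D_0,\qquad\bar L=\lim L(x_k)/t_k^4\in R,\qquad\zeta_i=\lim c_i(x_k)/t_k^2\in(-\infty,\infty]$$

*exist for $i\in A\cup Z$, and there is a $w$ with*

$$e(v,w)\le\bar L,\qquad z_i(v,w)=\zeta_i\ \ (i\in A),\qquad z_i(v,w)\ge\min(\zeta_i,\omega)\ \ (i\in Z). \tag{3.2}$$

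*Proof.* Write $x_k=d_k+y_k$, where $d_k$ is the projection of $x_k$ onto $D$. Both parts are $O(t_k)$. Also $\ell(x_k)=O(t_k^2)$ and $T(x_k)=T(d_k)+O(t_k^2\|y_k\|)$. Lemma 1 therefore gives

$$\alpha\|y_k\|^2+T(d_k)\le Kt_k^2\|y_k\|+Kt_k^4.$$

Since $T(d_k)\ge0$, it follows that $y_k=O(t_k^2)$ and $T(d_k)=O(t_k^4)$.

Put $v_k=d_k/t_k$, and $s_{ik}=a_i^Tv_k/t_k\ge0$ for $i\in Z$. On a subsequence,

$$v_k\to v\in D,\qquad y_k/t_k^2\to u,\qquad T(v_k)/t_k\to\tau\in[0,\infty),\qquad s_{ik}\to s_i\in[0,\infty].$$

In particular $T(v)=0$. Because $Hd_k=0$, the Taylor expansions give

$$\bar L=e(v,u)+\tau,\qquad\zeta_i=s_i+a_i^Tu+q_i(v), \tag{3.3}$$

with $s_i=0$ for $i\in A$. It remains to absorb the $s_i$ into $u$ at a cost of at most $\tau$.

Let $Z_v=\{i\in Z:a_i^Tv=0\}$. Choose $\mu\ge0$ so that $\mu+a_i^Tu+q_i(v)\ge\omega$ for all $i\in Z_v$, and consider the linear system

$$Hg=0,\qquad a_i^Tg=0\ \ (i\in A),\qquad\min(s_{ik},\mu)\le a_i^Tg\le s_{ik}\ \ (i\in Z_v). \tag{3.4}$$

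It is consistent, because $g=(v_k-v)/t_k$ solves it. The vector $g=0$ violates no condition by more than $\mu$, and the matrix of the system is independent of $k$. By Hoffman's lemma there is a bounded sequence of solutions $g_k$. Pass to a subsequence with $g_k\to g$.

Now $v_k-t_kg_k\in D$ for large $k$. Indeed the equations and the inequalities in $Z_v$ hold by (3.4), and the other inequalities hold strictly at $v$. So by (ii),

$$0\le T(v_k-t_kg_k)/t_k\to\tau-g^T\nabla T(v).$$

Take $w=u+g$. Since $Hg=0$,

$$e(v,w)=e(v,u)+g^T\nabla T(v)\le\bar L.$$

For $i\in A$, (3.3) gives $z_i(v,w)=\zeta_i$. For $i\in Z_v$,

$$z_i(v,w)\ge\min(s_i,\mu)+a_i^Tu+q_i(v)\ge\min(\zeta_i,\omega).$$

For the remaining $i\in Z$, $z_i(v,w)=+\infty$. □

THEOREM 4. *Let the problem functions be $C^4$.*

(a) *Conditions* (i)–(iii) *hold if and only if there are $S$ and $a>0$ such that*

$$\Psi(x,\lambda^*,S)\ge a\|x\|^4\qquad\text{for all }x\text{ near }0. \tag{3.5}$$

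(b) *If $0$ is a local minimizer of $\Psi(\cdot,\lambda^*,S)$, then* (i) *and* (ii) *hold, and*

$$e(v,w)+\tfrac12\sum\sigma_i[z_i(v,w)]_i^2\ge0\qquad\text{for all }v\in D_0,\ w\in R^n. \tag{3.6}$$

(c) *If* (i)–(iii) *and* (3.6) *hold, then* (3.5) *holds with $S$ replaced by any $S'>S$.*

*Proof.* For (b), the limit of $\Psi(tx,\lambda^*,S)/t^2$ is

$$Q(x)=\tfrac12x^THx+\tfrac12\sum\sigma_i[a_i^Tx]_i^2,$$

so $Q\ge0$. On $C$ this is the first part of (i). Each $v\in D$ minimizes the $C^1$ function $Q$, so $0=\nabla Q(v)=Hv$. For such $v$, $\Psi(tv,\lambda^*,S)=t^3T(v)+O(t^4)$, which gives (ii). Then (3.1) gives (3.6).

If (3.5) holds, the same limit shows that the left hand side of (3.6) is at least $a\|v\|^4$. This gives (iii), and proves necessity in (a).

Now assume (i)–(iii). If no $S$ and $a$ satisfy (3.5), there are non-zero $x_k\to0$ with

$$L(x_k)+k\|r(x_k)\|^2\le\|x_k\|^4/k.$$

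Apply Lemma 2 with $\omega=0$ and $t_k=\max(\|x_k\|,\|r(x_k)\|^{1/2})$. Let $\rho=\lim r(x_k)/t_k^2$, so that $\rho_i=[\zeta_i]_i$. Then (3.2) and the choice of $t_k$ give

$$e(v,w)\le\bar L\le0,\qquad|[z_i(v,w)]_i|\le|\rho_i|,\qquad\max(\|v\|,\|\rho\|)=1. \tag{3.7}$$

Since $\bar L$ is finite, $\rho=0$. Thus $\|v\|=1$, and $(v,w)$ violates (iii). This proves (a).

If (c) fails, there are non-zero $x_k\to0$ with $\Psi(x_k,\lambda^*,S')\le\|x_k\|^4/k$. The same construction gives (3.7), and with (3.6),

$$e(v,w)+\tfrac12\sum\sigma_i'\rho_i^2\le0\le e(v,w)+\tfrac12\sum\sigma_i\rho_i^2.$$

Again $\rho=0$, and (iii) is violated. □

For regular constraints and quartic growth, the test involves second derivatives only.

*Corollary.* Let the functions be $C^4$, let (2.3) hold, and suppose that $F(x)\ge a\|x\|^4$ at feasible points near $0$, with $a>0$. Then $\Psi$ is exact if and only if (i) holds.

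*Proof.* Necessity is Theorem 4(b). Assume (i) and let $v\in D$. Then $r(tv)=O(t^2)$, so there is a point of $X_0$ within $O(t^2)$ of $tv$. Within that distance $\nabla L=O(t^2)$, because $Hv=0$. At this point $0\le F=t^3T(v)+O(t^4)$, which gives (ii).

If $(v,w)$ is as in (iii), then $r(tv+t^2w)=o(t^2)$, so there is a point of $X_0$ within $o(t^2)$ of $tv+t^2w$. There $F=t^4e(v,w)+o(t^4)$, whence $e(v,w)\ge a\|v\|^4>0$. Theorem 4(a) now applies. □

The duality results can be extended in the same way. For a closed ball $\Omega$ about $0$, put $\Psi(\lambda)=\min_{x\in\Omega}\Psi(x,\lambda,S)$, and let $x(\lambda)$ be any minimizer.

THEOREM 5. *Let the functions be $C^4$, assume* (i)–(iii), *and let $S>S_0$, where $S_0$ satisfies* (3.6). *If $\Omega$ is small enough, then $\Psi(\lambda)$ is concave and attains its unconstrained maximum $F(0)=0$ at $\lambda^*$. As $\eta=\lambda-\lambda^*\to0$,*

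$$\|x(\lambda)\|=O(\|\eta\|^{1/2}),\qquad\|r(x(\lambda))\|=O(\|\eta\|),\qquad\Psi(\lambda)=h(\eta)+o(\|\eta\|^2),$$

*where $h$ is finite, concave and positively homogeneous of degree two, and is given by*

$$h(\eta)=\min_{v\in D_0,\,w}\left\{e(v,w)+\tfrac12\sum\sigma_i\big[z_i(v,w)-\eta_i/\sigma_i\big]_i^2\right\}-\tfrac12\eta^TS^{-1}\eta. \tag{3.8}$$

*Proof.* Use Theorem 4(c) with a matrix strictly between $S_0$ and $S$. On a small ball $\Omega$ this gives

$$\Psi(x,\lambda^*,S)\ge a\|x\|^4+a\|r(x)\|^2$$

for some $a>0$. So $\Psi(\lambda^*)=0$, while $\Psi(\lambda)\le\Psi(0,\lambda,S)\le0$ for all $\lambda$. Concavity follows from that of (1.2).

If $\Omega$ and $\eta$ are small, then for $x\in\Omega$,

$$\Psi(x,\lambda^*+\eta,S)=L(x)+\tfrac12\sum\sigma_i[c_i(x)-\eta_i/\sigma_i]_i^2-\tfrac12\eta^TS^{-1}\eta. \tag{3.9}$$

The brackets are Lipschitz functions with constant one, so (3.9) is at least $a\|x\|^4+\frac12a\|r(x)\|^2-K\|\eta\|^2$. Since $\Psi(\lambda)\le0$, the two bounds on $x(\lambda)$ follow. Equation (3.9) also gives $L(x(\lambda))\le K\|\eta\|^2$.

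Fix $\eta$ and put $h_t(\eta)=\Psi(\lambda^*+t^2\eta)/t^4$. Substituting $x=tv+t^2w$ in (3.9) shows that $\limsup_{t\downarrow0}h_t(\eta)$ is at most the value of the expression in (3.8) at any $(v,w)$.

Now choose $t_k\to0$ realizing the lower limit. Apply Lemma 2 to $x_k=x(\lambda^*+t_k^2\eta)$, with $\omega=\max_i\eta_i/\sigma_i$. By (3.2),

$$[z_i(v,w)-\eta_i/\sigma_i]_i^2\le[\zeta_i-\eta_i/\sigma_i]_i^2.$$

Hence the lower limit is at least the value at the pair $(v,w)$ so obtained. The minimum in (3.8) is therefore attained, and $h_t(\eta)\to h(\eta)$.

Homogeneity follows from the definition of this limit. Finite concave functions which converge pointwise to a finite limit converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). Applying this on the unit sphere gives the expansion. □

Suppose that $D=\{0\}$ and $Z$ is empty. Let $N$ have columns $a_i$, $i\in A$, and let $G$ be the left hand side of (2.7). Then (3.8) becomes

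$$h(\eta)=-\tfrac12\eta_A^TN^TG^{-1}N\eta_A-\tfrac12\sum_{i\notin A}\eta_i^2/\sigma_i,$$

which is Fletcher's formula (2.18) at $\lambda^*$.

## 4. Multipliers which Depend on x

When (2.4) fails, no choice of $S$ will help. Multiplier functions offer a remedy. They go back to Fletcher (1970) and Glad & Polak (1979), and polynomial ones are used in global optimization by Nie (2019). The question here is what degree is needed locally. The proof adapts the lower bound for the forward–backward envelope (Themelis, Stella & Patrinos, 2018).

THEOREM 6. *Let $p\ge0$ be an integer and let the functions be $C^{p+2}$. Suppose that the active gradients are independent, and that $F(x)\ge a\|x\|^{2p+2}$ at feasible points near $0$, with $a>0$. Then there is a polynomial map $\lambda(x)$ of degree at most $p$, with $\lambda(0)=\lambda^*$, such that for some $S$ and $a'>0$,*

$$\Psi(x,\lambda(x),S)\ge a'\|x\|^{2p+2}\qquad\text{for all }x\text{ near }0.$$

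*For each $p\ge1$ there is such a problem for which no polynomial of lower degree makes $0$ a local minimizer.*

*Proof.* Give the inactive constraints zero multipliers, so that they can be ignored. Complete the vector $\xi$ of active constraint functions to a $C^{p+2}$ coordinate system $(y,\xi)$, and write $F=f(y,\xi)$.

The function $\mu(x)=\nabla_\xi f$ is $C^{p+1}$, and $\mu(0)=\lambda^*$. Let $\lambda(x)$ be its Taylor polynomial of degree $p$, so that $\|\lambda(x)-\mu(x)\|\le K\|x\|^{p+1}$.

Let every $\sigma_i$ equal $\sigma$, and let $u$ be as in (1.2) with $\lambda=\lambda(x)$. Then $u\to0$ as $x\to0$. The point $x'$ with coordinates $(y,\xi-u)$ is feasible, and

$$\|x-x'\|\le K\|u\|,\qquad F(x')\le F(x)-\mu(x)^Tu+K\|u\|^2.$$

Hence, with constants independent of $\sigma$,

$$\begin{aligned}\Psi(x,\lambda(x),S)&\ge F(x')-K\|x\|^{p+1}\|u\|+(\tfrac12\sigma-K)\|u\|^2\\&\ge a\|x'\|^{2p+2}-K^2\|x\|^{2p+2}/\sigma+(\tfrac14\sigma-K)\|u\|^2.\end{aligned}$$

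Also $\|x\|^{2p+2}\le K(\|x'\|^{2p+2}+\|u\|^2)$ when $\|u\|\le1$. The first assertion follows on taking $\sigma$ large.

For the second, take $F=x_1^{2p+2}+x_1^px_2$ and $c=x_2=0$. If $0$ is a local minimizer of $G(x)=\Psi(x,\lambda(x),S)$, then $\|\nabla G\|^2\le KG$ near $0$, as in Theorem 1. On $x_2=0$ this implies

$$(x_1^p-\lambda(x_1,0))^2\le Kx_1^{2p+2}.$$

So $\lambda$ contains the monomial $x_1^p$. □

The case $p=1$ of this example is (1.3), which is therefore cured by an affine multiplier.

For analytic functions, the inequality of Łojasiewicz shows that every strict local solution satisfies the growth hypothesis for some $p$ (see Bierstone & Milman, 1988). Also, the minimum of $\Psi(x,\lambda(x),S)$ over a small ball is concave in the coefficients of $\lambda(\cdot)$ and never exceeds $F(0)$. Thus every strict local solution of an analytic problem with independent active gradients has a finite dimensional, unconstrained, concave local dual, whose maximum is attained and equals $F(0)$.

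## 5. Examples and Discussion

In all the examples $\lambda^*=0$. Consider first

$$F=x_1^{2p}+x_1^sx_2,\qquad c=x_2=0,$$

with integers $p\ge2$ and $s\ge1$. By Theorem 2, $\Psi$ is exact if and only if $s\ge p$.

Take $s=p$. Then $H=0$, so the second order sufficient condition fails. Variational sufficiency fails too, because for every $\lambda$ and $\sigma$ there are points arbitrarily near $0$ at which $\partial^2\Psi/\partial x_1^2<0$. Formula (2.7) gives the threshold $\sigma=\frac12$, although the Hessian of $\Psi$ at $0$ is positive semi-definite for every $\sigma$. For $p=s=2$ and $\sigma>\frac12$, formula (3.8) gives

$$h(\eta)=-\eta^2/(2\sigma)\quad(\eta\ge0),\qquad h(\eta)=-\eta^2/(2\sigma-1)\quad(\eta<0).$$

So the curvature of the dual function can jump at $\lambda^*$ even for one linear equality constraint.

The exponent four in the Corollary cannot be raised. For $F=|x_1|^\nu+x_1^2x_2$ and $c=x_2=0$, with any $\nu>4$, condition (i) holds but (2.4) does not.

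For an example without strict complementarity, take $F=x_1^2x_2+x_2^4$ and $c=x_2-x_1^2\ge0$. Here $D=\{v:v_2\ge0\}$ and $T(v)=v_1^2v_2$. For $v=(v_1,0)$ one has $e=v_1^2w_2$ and $z=w_2-v_1^2$. For $v=(0,v_2)$ with $v_2>0$ one has $e=v_2^4$. Conditions (i)–(iii) hold, and (3.6) gives the threshold $\frac12$.

For an example without the error bound (2.3), take $F=x_1^4+x_2^4-3x_1^2x_2^2$ and $c=x_1x_2=0$. Every real number is a multiplier, and none satisfies the second order sufficient condition. Theorem 4 applies with $e=F(v)$ and $z=v_1v_2$, and gives the threshold $2$.

Theorem 4 shows that parabolas decide quartic growth in any number of variables. Nothing similar is true at order six. Let $n\ge3$ and $F=-x_1^8$, with the equality constraints

$$c_1=x_2-x_1^2,\qquad c_j=x_{j+1}^2-x_1x_j\ \ (2\le j<n),\qquad c_n=x_1^5.$$

The only feasible point is $0$. On the curve $x_j=x_1^{1+2^{2-j}}$, $x_1>0$, $j\ge2$, one has $\Psi=-x_1^8+\frac12\sigma_nx_1^{10}$. So $\Psi$ is not exact.

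Now take an analytic arc with $\|x(t)\|$ of order $t^\nu$, and suppose that $c(x(t))=o(t^{3\nu})$. The constraints give successively $x_j=o(t^\nu)$ for $j\ge2$, so $x_1$ has order $\nu$. They then force $x_j$ to have order $\nu(1+2^{2-j})$, and hence $2^{n-2}$ divides $\nu$. Consequently $\Psi$ is bounded below by a positive multiple of $\|x\|^6$, for small $t$, on every analytic arc with $\nu<2^{n-2}$. Only arcs of exponentially large multiplicity reveal the failure. This explains why the general criterion of Theorem 1 is stated on a neighbourhood.

The results have some limits. They are local, and Theorems 3 and 4 do not decide what happens when $S$ is exactly at the threshold. Conditions (ii) and (iii) involve the signs of cubic and quartic expressions on cones, which may be hard to check in large problems. Finally, nothing is claimed here about the convergence of particular iterations for $\lambda$.
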